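# Same-Decision Probability on Homogeneous Trees: The Reconstruction Problem is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robustness of a threshold-based decision about the root of a complete binary tree, where every edge carries the same conditional probability table and the hidden variables are the leaves. Given the table and the depth in unary, we show that approximating the same-decision probability within any fixed additive error below 1/2 is PSPACE-hard. With a margin around the threshold, the corresponding promise problem is PSPACE-complete.

As the depth grows, robustness turns into the *reconstruction problem* for broadcasting on trees, which asks whether distant leaves retain any information about the root. We prove that deciding this from the table is PSPACE-hard, even when all entries are positive and all eigenvalues other than 1 are zero. We also show that the total variation distance between hidden Markov models, over infinite sequences, is NP-hard to approximate within any fixed additive error below 1/2. In all of these results, the number of states is part of the input and probabilities are written in binary.

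*Keywords:* Bayesian networks, same-decision probability, reconstruction on trees, computational complexity of reasoning, hidden Markov models

## 1. Introduction

A decision supported by a Bayesian network is commonly made by comparing the probability of a hypothesis $d$ with a threshold $T$. Choi et al. (2012) measure the confidence in such a decision by its *same-decision probability*, the chance that the decision survives the disclosure of some hidden variables $\mathbf H$. They showed that this query is $\mathrm{PP}^{\mathrm{PP}}$-complete, and they bounded it using the variance of the posterior. The exact query remains NP-hard in naive Bayes networks (Chen et al., 2014).

The examples of Choi et al. repeat one conditional probability table (CPT) along a chain, and observations far from the hypothesis matter less than those close to it. When can distant variables be ignored altogether? In a tree the answer is unclear, since each distant variable is weakly informative but there are exponentially many of them.

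This question is the reconstruction problem, which also arises in statistical physics and phylogenetics (Mossel, 2004). Let $M$ be the CPT and $\lambda_2$ its second largest eigenvalue in modulus. On the binary tree, distant leaves retain information about the root if $2|\lambda_2|^2>1$ (Kesten and Stigum, 1966). The condition is also necessary for symmetric tables with two states (Bleher et al., 1995; Evans et al., 2000), but eigenvalues do not decide reconstruction in general (Mossel, 2001; Sly, 2011). Particular tables are studied by population dynamics (Mézard and Montanari, 2006) or by computer-assisted bounds (Bhatnagar and Maneva, 2011). No efficiently checkable criterion is known for general tables.

We show that there is no such criterion unless $\mathrm P=\mathrm{PSPACE}$. First, we prove that deciding reconstruction on the binary tree is PSPACE-hard. Second, we show that at finite depth, given in unary, approximating the same-decision probability with a margin is PSPACE-complete. Third, we prove NP-hardness of approximating the distance between hidden Markov models over infinite sequences. All three results use tables with a growing number of states and some exponentially small entries. We begin with the third, as it isolates the mechanism behind the other two.

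## 2. An Introductory Example

We write sets of variables in bold, $\mathrm{KL}$ for relative entropy in nats, and "distance" for total variation distance.

Consider a uniform binary variable $D$ and a sensor that reports a pair of bits $(u,b)$. With a small probability $\kappa$ the report is *genuine*: $u$ is uniform and $b$ is the value of $D$. Otherwise the report is a *decoy*, which does not depend on $D$. For sensor A, a decoy is uniform over all four pairs. For sensor B, a decoy has $u=0$ and a uniform $b$.

Table 1: Probabilities of the four reports, given $D=z$.

| | $(0,z)$ | $(0,1-z)$ | $(1,z)$ | $(1,1-z)$ |
|---|---|---|---|---|
| A | $(1+\kappa)/4$ | $(1-\kappa)/4$ | $(1+\kappa)/4$ | $(1-\kappa)/4$ |
| B | $1/2$ | $(1-\kappa)/2$ | $\kappa/2$ | $0$ |

For both sensors, the reports under the two values of $D$ are at distance $\kappa$. Yet the sensors behave differently when repeated. Take $\kappa=10^{-6}$ and $T=0.4$, and let $\mathbf H$ consist of $10^8$ reports. For A, the posterior has variance at most $5\cdot10^{-5}$, so the Chebyshev bound of Choi et al. gives a same-decision probability above $0.99$. For B, some report almost certainly has $u=1$. No decoy explains such a report, so it discloses $D$, and the same-decision probability is about $1/2$.

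In general, let $\nu$ be the distribution of a decoy and $G$ that of a genuine report. If $G\le C\nu$ pointwise, then bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}\big((1-\kappa)\nu+\kappa G\,\|\,\nu\big)\le C\kappa^2. \tag{1}$$

Hence reports that a decoy can explain carry information of order $\kappa^2$, while the others carry information of order $\kappa$. Deciding whether any report is of the second kind can be hard.

**Theorem 1.** *Fix $0<\varepsilon<1/2$. Given a hidden Markov model and two initial states, it is NP-hard to distinguish whether the induced distributions on infinite sequences are at distance at least $1-\varepsilon$ or at most $\varepsilon$.*

**Proof** We may assume that $\varepsilon$ is rational. Take a 3-CNF formula with $n$ variables and $c$ clauses, each over three distinct variables. Put $\kappa=\varepsilon^32^{-n}/(4c)$ and $\tau=\varepsilon\kappa2^{-n}$.

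The model remembers an initial bit $z$ and works in rounds. Before each round it stops with probability $\tau$, and then emits a stop symbol forever. A round is genuine with probability $\kappa$, in which case it emits a uniform assignment, bit by bit, followed by $z$. Otherwise it picks a uniform clause and emits a uniform assignment that violates this clause, followed by a uniform bit. This takes $O(nc)$ states.

If the formula is satisfiable, each round emits a satisfying assignment with probability at least $\kappa2^{-n}$. Such a round is genuine and discloses $z$. The model stops before this happens with probability at most $\tau/(\kappa 2^{-n})=\varepsilon$.

If the formula is unsatisfiable, Equation 1 holds with $C=c$. The expected number of rounds is at most $1/\tau$. By Pinsker's inequality, both distributions are within $\kappa\sqrt{c/\tau}=\varepsilon/2$ of the distribution in which all rounds are decoys. □

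Chen and Kiefer (2014) decide in polynomial time whether this distance equals 1. Kiefer (2018) showed that approximating it is #P-hard and in PSPACE when the error is given in binary. Theorem 1 gives hardness for a constant error.

## 3. Same-Decision Probability on Trees

**Definition 1.** *Let $M$ be a $q\times q$ stochastic matrix. The **homogeneous tree** with table $M$ has a $q$-valued variable at each node of the infinite binary tree. Given that a node has state $a$, its two children are independent with distribution $M(a,\cdot)$. Let $\mathbf H_h$ be the variables at depth $h$, and let $\Delta_h(a,a')$ be the distance between the distributions of $\mathbf H_h$ given root states $a$ and $a'$. The table admits **reconstruction** if $\lim_h\Delta_h(a,a')>0$ for some $a,a'$.*

The limit exists because $\Delta_h$ is non-increasing in $h$. Given a prior on the root and an event $d$ about the root, let $Q_h=Pr(d\mid\mathbf H_h)$. A decision based on $Pr(d)\ge T$ has same-decision probability $\mathcal P(Q_h\ge T)$.

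Reconstruction fails precisely when this probability tends to 1 for every prior, every $d$ and every $T<Pr(d)$. One direction follows from $\mathrm E|Q_h-Pr(d)|\le\max_{a,a'}\Delta_h(a,a')$. For the other, take the uniform prior on $\{a,a'\}$ and let $d$ say that the root is $a$. Then $\mathrm E\max(0,\tfrac12-Q_h)=\Delta_h(a,a')/4$.

The following is our main result.

**Theorem 2.** *For every language in PSPACE, there is a polynomial-time algorithm with the following behavior. Given an input, it produces an integer $n$ at least as large as the input length, a table $M$ with positive rational entries, states $a_0,a_1$, and a depth $h_0$ in unary, such that:*

1. *if the input is in the language, then $\Delta_h(a_0,a_1)\ge1-2^{-n}$ for all $h$;*
2. *otherwise, $\max_{a,a'}\Delta_h(a,a')$ is at most $2^{-n}$ for $h\ge h_0$, and tends to zero.*

*In both cases, all eigenvalues of $M$ other than 1 are zero. In particular, deciding reconstruction is PSPACE-hard.*

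Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither reconstruction nor its failure always has a certificate that can be checked in polynomial time. Consider now the following promise problem, for a fixed $0<\varepsilon<1/2$.

> **Gap-SDP**: Given a table $M$, a prior, an event $d$, a depth $h$ in unary, a threshold $T$ and a margin $\gamma>0$, distinguish $\mathcal P(Q_h\ge T+\gamma)\ge1-\varepsilon$ from $\mathcal P(Q_h\ge T-\gamma)\le\varepsilon$.

**Theorem 3.** *Gap-SDP is PSPACE-complete. It is hard even when $M$ is positive and $T$, $\gamma$ and $Pr(d)$ are constants with $Pr(d)>T+\gamma$.*

Passing to the variance does not help. Under the uniform prior on $\{a_0,a_1\}$, the variance of $Q_h$ lies between $\Delta_h(a_0,a_1)^2/4$ and $\Delta_h(a_0,a_1)/4$. It is therefore PSPACE-hard to tell whether it is close to $0$ or to $1/4$.

These networks have exponentially many nodes, and this is essential. When a tree is listed explicitly, additive estimates follow by sampling, and distances can even be approximated with relative error (Bhattacharyya et al., 2026). Moitra et al. (2020) study a different question, the complexity of estimating the root from given leaves. We know of no earlier hardness result for deciding reconstruction from the table.

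Our proof borrows three ideas. We compose a relation with itself, as Savitch (1970) does. We carry out the composition on pairs of independent samples, as Arora et al. (1994) do for quadratic dynamical systems. We also use secret sharing, which appears in the examples of Mossel (2001) and Mossel and Peres (2003). The difficulty is that Arora et al. can choose the rule that combines two samples. Here the rule must be Bayesian updating, the observer cannot be made to discard anything, and the two children of a node are exchangeable.

Sections 4 to 7 prove the two cases of Theorem 2. The Appendix proves the claim about eigenvalues, and Theorem 3.

## 4. Comparing Noisy Sensors

A *sensor* on a finite set $A$ assigns a distribution over readings to each input $a\in A$. We write $W\preceq W'$ if the reading of $W$ can be simulated from that of $W'$ without knowing the input (Blackwell, 1953). Replacing a component of a network by a more informative sensor makes the whole network more informative.

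A *public mixture* picks one of several sensors, independently of the input, and reports its choice together with the reading. The *truthful* sensor reports its input, and the *silent* sensor reports nothing. Let $I(e)$ be the public mixture that is truthful with probability $\min(e,1)$ and otherwise silent.

A sensor $W$ is *$\chi$-weak* if some distribution $\nu$ satisfies $\mathrm{KL}(W_a\|\nu)\le\chi$ for all $a$. Public mixtures of $\chi$-weak sensors are $\chi$-weak.

**Lemma 1.** *A collection of $N$ independent readings of a $\chi$-weak sensor on $A$ is at most as informative as $I(|A|\sqrt{N\chi})$.*

**Proof** By Pinsker's inequality, each $W_a^{\otimes N}$ is within $\sqrt{N\chi}$ of $\nu^{\otimes N}$. So the measure $\min_aW_a^{\otimes N}$ has mass at least $1-|A|\sqrt{N\chi}$. This common part can be sampled without knowing the input. □

We will repeat sensors a random number of times. Keep each edge of a binary tree independently with probability $2/3$. Let $N$ count the nodes at depth $m$ that remain connected to the root, and put

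$$\mu=\mathrm E[N]=(4/3)^m,\qquad\sigma=Pr(N>0).$$

Suppose each of these $N$ nodes succeeds independently with probability $y$. Let $\phi_m(y)$ be the probability of at least one success. Then

$$\phi_m(y)\ge\frac{\mu y}{1+4\mu y/3}\quad\text{for }y\le\tfrac34,\qquad\qquad\sigma\le\tfrac34\Big(1+\frac1\mu\Big). \tag{2}$$

To see this, note that $\phi_m$ is the $m$th iterate of $\phi(y)=1-(1-2y/3)^2$. This map is increasing, fixes $3/4$, and satisfies

$$\frac1{\phi(y)}=\frac3{4y}+\frac1{4(1-y/3)}.$$

Hence $1/\phi(y)-\frac43\le\frac34(1/y-\frac43)$ for $0<y\le\frac34$, and the reverse inequality holds for $y\ge\frac34$. Iterating gives both parts of Equation 2, since $\sigma=\phi_m(1)$.

**Lemma 2.** *Let $W$ be a sensor on $A$ that is a public mixture of a sensor $P$ with weight $y\le3/4$, the truthful sensor with weight $s$, and a $\chi$-weak sensor. Then $N$ readings of $W$, together with $N$, are at most as informative as a public mixture of $P$ with weight at most $\mu y$, the truthful sensor with weight at most*

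$$\mu s+2(\mu y)^2+|A|\sqrt{\mu\chi},$$

*and the silent sensor.*

**Proof** Given $N$, replace the weak readings by $I(|A|\sqrt{N\chi})$, using Lemma 1. By Jensen's inequality, this sensor is truthful with overall probability at most $|A|\sqrt{\mu\chi}$. Some other reading is truthful with probability at most $\mu s$. At least two readings come from $P$ with probability at most $\mu y-\phi_m(y)\le2(\mu y)^2$. These events are independent of the input, and we disclose the input when any of them occurs. Otherwise at most one reading of $P$ remains. □

## 5. Constructing the Network

### 5.1. The Computation

Fix a polynomial-space Turing machine. We may assume that it has a single accepting configuration, which it never leaves. Encode its configurations on a given input by $n-1$ bits, padding so that $n$ is sufficiently large and at least the input length. One step of the machine is then a map $f_0$ in which each output bit depends on a constant number of input bits.

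Define $f(b,u)=(b,\,b\oplus f_0(b\oplus u))$, where the bit $b$ is added to every coordinate. This map on $\{0,1\}^n$ is also local, and it commutes with complementation. For $0\le k\le n$, let

$$R_k=\{(u,f^{2^k}(u)):u\in\{0,1\}^n\}.$$

Let $x^*$ be the pair of the initial and accepting configurations, each prefixed by 0. The machine accepts if and only if $x^*\in R_n$.

A *literal* is a pair $\ell=(i,b)$ with $1\le i\le2n$ and $b\in\{0,1\}$. A string $x$ *satisfies* it if $x_i=b$. Since $R_k$ is closed under complementation, each literal is satisfied by $2^{n-1}$ of its $2^n$ strings.

Let $P_k$ be the sensor that, given a literal, reports a uniform string of $R_k$ that satisfies it. On a uniform literal, its reading is uniform over $R_k$.

We will build parts of the tree that act like $P_0,\dots,P_n$ with a small probability $p$, and are otherwise nearly silent. A final part discloses a message when $P_n$ reports $x^*$. Every part makes its own reports by sending such messages further down the tree. Information therefore sustains itself if $x^*\in R_n$, and dies out otherwise.

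### 5.2. States and Transitions

We first define a table $M_0$ that has zero entries. Let $J=2^r$ be the least power of two with $J\ge3n+2$.

Each child draws an independent *coin*. The coin is *reset* with probability $1/3$, and is otherwise a uniform index in $\{1,\dots,J\}$. Each state *announces* a message, which is blank unless specified below. A child whose coin is reset becomes a *start node*, and stores only its parent's announcement. The following rules describe children whose coin is not reset.

**Amplifiers.** The root of an amplifier stores an input, which is copied to relative depths $1,\dots,m-1$. Each node at relative depth $m$ is a *test node*. It draws an independent *scenario*, whose distribution depends on the input. A start node is the root of a *top amplifier*, whose input is its message. For each $0\le k\le n$ there are also *level-$k$ amplifiers*, whose input is a literal. Such an amplifier has a *tag* $t\in\{1,2\}$, which its nodes and tests remember.

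**Level-$k$ tests.** A test has $J$ items. For $k=0$ they are all *labels*, and the first $2n$ labels represent strings $u,v\in\{0,1\}^n$. For $k\ge1$ there are two *calls* and $J-2$ labels, and the first $3n$ labels represent strings $u,w,v$. The *string of call 1* is $(u,w)$, and the *string of call 2* is $(w,v)$.

A scenario pins some items to fixed values. On input $(i,b)$, the scenario is genuine with probability $\kappa_k$. It then pins the $i$th bit of $(u,v)$ to $b$, and nothing else. Otherwise it is drawn uniformly from the following list of $O(n)$ decoys, which does not depend on the input.

- (D1) Pin one label to the special value $*$.
- (D2) For $k\ge1$: pin one call to some literal $(i',b')$, and pin bit $i'$ of that call's string to $1-b'$.
- (D3) For $k=0$: for some $i'$, pin $v_{i'}$ and the bits of $u$ on which $f(u)_{i'}$ depends, to values with $v_{i'}\ne f(u)_{i'}$.

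The scenario is copied to depths $1,\dots,r-1$ below the test node. A node at depth $r$ with coin $j$ becomes an *instance* of item $j$. It takes the pinned value if there is one. Otherwise it takes a fresh uniform bit (for a label) or a fresh uniform literal (for a call). A test thus has at most $J$ instances in all.

An instance of label $j$ with value $b$ announces $(k,t,j,b)$, and its children are idle. An instance of call $t'$ is the root of a level-$(k-1)$ amplifier with tag $t'$, and its literal is the input of that amplifier.

**Top tests.** On input $z$, the scenario is a pair $(z',\ell)$. With probability $\kappa_\top$ it is genuine: $z'=z$ and $\ell$ is a uniform literal. Otherwise $z'$ is a uniform message and, independently, $\ell$ is uniform among the literals that $x^*$ does not satisfy. A child with an odd coin is the root of a level-$n$ amplifier with tag 1 and input $\ell$. A child with an even coin is share node number 1.

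**Shares.** Give the messages distinct $n$-bit codes. Share nodes store $z'$ and are numbered $1,\dots,3n$ along a downward path. Nodes numbered $3i-2$ and $3i-1$ draw fresh uniform bits. A node numbered $3i$ takes the bit that makes the parity of these three bits equal to bit $i$ of the code of $z'$. A node remembers only the bits of its current triple. A node with number $j$ and bit $b$ announces $(j,b)$. The children of a node numbered $3n$ are idle.

**Idle nodes.** Their children are idle.

The messages are those named above, the blank, and two further messages $z_0,z_1$. There are $O(n^2)$ of them, so the codes exist. Each node stores its role, its relative depth and the data listed for it. It does not store the history of calls above it.

Finally, we add *preamble* states $(j,z_b)$, for $1\le j\le n$ and $b\in\{0,1\}$, which ignore coins. Both children of $(j,z_b)$ have state $(j-1,z_b)$, where $(0,z_b)$ is the start node with message $z_b$. We put $a_b=(n,z_b)$.

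### 5.3. Parameters

Let $\Gamma=2^{n^3}$. Since $n$ is large, $\Gamma$ exceeds every quantity of order $2^{O(n^2)}$ that appears below. Let $p=\Gamma^{-(2n+7)}$, and let $m$ be least with $\mu=(4/3)^m\ge p^{-8}$.

A test has exactly one instance of every item with probability $\rho=(2/3)^{2J-2}J!/J^J$. If each start node can be read with probability $\theta$, then a given announcement can be read with probability $\lambda(\theta)=1-(1-\theta/3)^2$. The function $\lambda$ is increasing and concave, with $\lambda(0)=0$. Put $\lambda_0=\lambda(3/4)$, and define the probabilities of genuine scenarios by

$$\mu\kappa_0\,\rho\lambda_0^J2^{-n}=p,\qquad \mu\kappa_k\,\rho\lambda_0^{J-2}2^{-4n}p^2=p\quad(k\ge1),\qquad\mu\kappa_\top=\Gamma/p. \tag{3}$$

Then $\mu\kappa_k\le\Gamma/(8p)$ for all $k$. If $\kappa$ is any of these probabilities, and $A$ is the set of literals or of messages, then

$$|A|\sqrt{\mu\,\Gamma\kappa^2}\le\frac{\Gamma^2}{p\sqrt\mu}\le p^2. \tag{4}$$

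Let $L=(n+2)(m+r)+3n$. From any state outside the preamble, $L$ steps without a reset lead to the idle state. Let $B=2^{L+1}$ and $\eta=B^{-5}$. The final table $M$ follows $M_0$ with probability $1-\eta$. Otherwise the edge is *noisy*, and the child takes a uniform state.

There are polynomially many states, and the entries of $M$ are positive rationals that can be computed in polynomial time.

## 6. Bounding the Information in the Leaves

We now prove the second case of Theorem 2. It suffices to treat $M_0$. Indeed, the leaves under $M$ can be simulated from those under $M_0$ by drawing the noisy edges and regenerating the subtrees below them.

The *block* of a node consists of the node and the descendants reached from it without a reset. Its *exits* are the reset children of nodes in the block. Outside the preamble, the roles of all nodes in a block are determined by the role of its first node and by the coins.

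Let $S_h$ be the sensor whose input is the message of a start node, and whose reading consists of the states $h$ levels below it. If its top amplifier has no test node, then all exits are blank. Hence $S_h\preceq I(\sigma)$ for $h\ge m$.

Let $W_k$ be the following sensor on the input of a level-$k$ amplifier. It reports the coins drawn by the children of the non-idle nodes in the block. It also reports an independent reading of $I(\sigma)$ on the message of each exit among these children. An instance of a label is *visible* if one of its children is an exit whose reading is truthful. This has probability $\lambda(\sigma)$.

**Lemma 3.** *For $0\le k\le n$, the sensor $W_k$ is at most as informative as the public mixture of $P_k$ with weight $p$, the truthful sensor with weight $s_k=\Gamma^{k+1}p^2$, and the silent sensor.*

**Proof** We use induction on $k$, noting that $s_k\le p$. Consider one test. If $k\ge1$, replace each instance of a call by the mixture for level $k-1$.

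Condition on the coins, on which instances are visible, and on the components chosen by the mixtures. All of this is independent of the input $\ell$ and of the scenario. The remaining reading has distribution $(1-\kappa_k)\nu+\kappa_kG_\ell$, where $\nu$ arises from the decoys and $G_\ell$ from the genuine scenario.

Under any one scenario, the instances are independent, and each possible reading of an instance has probability at least $2^{-n}$. So any reading that some decoy can produce has $\nu$-probability at least $2^{-nJ}/O(n)\ge1/\Gamma$. There are four cases.

*Case 1: some label has no visible instance.* The decoy (D1) for that label can produce every genuine reading. By Equation 1, the sensor is $\Gamma\kappa_k^2$-weak.

*Case 2: every label has a visible instance, and some call has no instances or only silent ones.* Since there are at most $J$ instances and $J-2$ labels, at most two labels have more than one instance. So some bit of that call's string has exactly one instance. The decoy (D2) for that call, with this bit pinned to its observed value, can produce the reading. Again the sensor is $\Gamma\kappa_k^2$-weak.

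In the remaining cases, every item has exactly one instance, all labels are visible, and no call is silent.

*Case 3: some call is truthful.* This has probability at most $2s_{k-1}(p+s_{k-1})\le4ps_{k-1}$. We disclose whether the scenario is genuine, and if it is, we also disclose $\ell$. The sensor is thus at most $I(\kappa_k)$.

*Case 4: no call is truthful.* Call a reading *consistent* if $v=f(u)$ (for $k=0$), or if both calls report their own strings (for $k\ge1$).

For $k\ge1$, each $(u,v)\in R_k$ has exactly one $w$ with $(u,w),(w,v)\in R_{k-1}$. If $(u,v)$ satisfies $\ell$, it therefore appears in a consistent reading with $G_\ell$-probability $2^{1-3n}2^{-2n}$. For $k=0$, the corresponding probability is $2^{1-2n}$. Hence a genuine reading is consistent with probability $2^{-4n}$ for $k\ge1$, and $2^{-n}$ for $k=0$, whatever the input. Given consistency, it can be simulated from $P_k$.

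Every inconsistent genuine reading can be produced by a decoy (D2) or (D3), chosen at a position of disagreement. We disclose whether the reading is both genuine and consistent. If it is not, its distribution is $(1-\kappa')\nu+\kappa'G'_\ell$, where $\kappa'\le\kappa_k$ and $G'_\ell\le\Gamma\nu$. This is $\Gamma\kappa_k^2$-weak.

Together, the cases bound one test by a public mixture of $P_k$ with some weight $y$, the truthful sensor with some weight $s$, and a $\Gamma\kappa_k^2$-weak sensor. Case 4 has probability $\rho\lambda(\sigma)^J$ for $k=0$, and $\rho\lambda(\sigma)^{J-2}p^2$ for $k\ge1$. By Equation 2 and concavity, $\lambda(\sigma)\le(1+1/\mu)\lambda_0$. Equation 3 then gives

$$\mu y\le p(1+1/\mu)^J\le p+p^2.$$

Moreover, $s=0$ for $k=0$, and $\mu s\le4\mu\kappa_kps_{k-1}\le s_k/2$ for $k\ge1$.

Now apply Lemma 2 with Equation 4, and give any weight of $P_k$ beyond $p$ to the truthful sensor. The truthful weight is at most $s_k/2+8p^2+p^2+p^2\le s_k$. Raising the two weights to exactly $p$ and $s_k$ only adds information. □

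The next lemma shows that a rejecting computation makes messages hard to read.

**Lemma 4.** *If $x^*\notin R_n$, then $S_h\preceq I(e_1)$ for all $h\ge2L$, where $e_1=2\Gamma^{n+2}p$.*

**Proof** All exits that are not blank lie within depth $L$, so we may replace their subtrees by $I(\sigma)$. Consider one top test, replace its level-$n$ amplifiers using Lemma 3, and condition on the coins and on the components chosen.

If no child is a share node, the reading is independent of the input $z$. Otherwise we disclose $z'$, and there is at most one level-$n$ amplifier. It is truthful with probability at most $s_n$, and then the test is at most $I(\kappa_\top)$.

In the remaining cases, the reading consists of $z'$ and possibly a string $x\in R_n$. Since $x\ne x^*$, the string $x$ satisfies a literal that $x^*$ does not. So a decoy produces this reading with probability at least $1/\Gamma$, and the test is $\Gamma\kappa_\top^2$-weak.

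Lemma 2, with $y=0$, now gives a truthful weight of at most $\mu\kappa_\top s_n+p^2\le e_1$. □

Once messages are hard to read, the shares remove the information that remains.

**Lemma 5.** *If $S_h\preceq I(e)$ for all $h\ge h_1$, then $S_h\preceq I(\Gamma^2e^3/p)$ for all $h\ge h_1+L$.*

**Proof** Replace the subtrees at the exits within depth $L$ by $I(e)$. Disclose the coins and which exits are truthful. For each top test, also disclose its literal and whether it is genuine. None of this depends on $z$, which now affects only the share bits below genuine tests.

Suppose that no genuine test has a path of three share nodes, numbered $3i-2,3i-1,3i$, that are all visible. We claim that the visible bits are independent of $z$. Consider a change in bit $i$ of the code of $z$, and any node numbered $3i-2$. If this node is invisible, flip its bit. If it is visible, flip the bits of its invisible share children, and recall that its visible share children have no visible share children of their own. This is a bijection on the uniform random bits, and it leaves every visible bit unchanged.

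The expected number of genuine tests is $\Gamma/p$. Each has at most $2^{3n+1}$ such paths, and each path is visible with probability at most $(2e)^3$. The supposition therefore fails with probability at most $\Gamma^2e^3/p$, in which case we disclose $z$. □

Suppose now that $x^*\notin R_n$. Since $\Gamma^2e_1^2/p=4/\Gamma\le1/2$, Lemmas 4 and 5 give $S_h\preceq I(2^{-g})$ for all $g\ge1$ and $h\ge(g+1)L$.

Consider a root with an arbitrary state. Its $2^n$ descendants at depth $n$ are outside the preamble. Within the next $L$ levels, the block of each has at most $B$ exits and then becomes idle. The positions of these exits depend only on the coins. If no exit is read truthfully, the leaves are independent of the root. Hence

$$\max_{a,a'}\Delta_h(a,a')\le2^nB\,2^{-g}\qquad\text{for }h\ge n+(g+2)L.$$

This proves the second case of Theorem 2, with $h_0=n+(2n+L+3)L$.

## 7. Recovering the Root

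Suppose now that $x^*\in R_n$, and consider the table $M$. The observer sees no coins, so it must recover the roles of nodes along with their contents.

### 7.1. Certificates

A *marking* assigns messages to some nodes. A mark is *true* if the node is a start node with that message, and *false* otherwise. A node *displays* a message if one of its children has that mark. The following notions depend only on the marking.

A node is a *$(k,t)$-certificate for $(u,v)$* if its $J$ descendants at depth $r$ can be matched one-to-one with the items of a level-$k$ test so that:

- the node matched with label $j$ displays $(k,t,j,b_j)$ for some bit $b_j$, and these bits give $u$, $v$ and, if $k\ge1$, a string $w$;
- if $k=0$, then $v=f(u)$;
- if $k\ge1$, then for $t'=1,2$, the node matched with call $t'$ has, $m$ levels below it, a $(k-1,t')$-certificate for the string of call $t'$.

A node is a *certificate for the message $z$* if two conditions hold. One child has, $m$ levels below it, an $(n,1)$-certificate for $x^*$. The other child begins a downward path that displays $(1,b_1),\dots,(3n,b_{3n})$, where the parities of the consecutive triples give the code of $z$.

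**Lemma 6.** *Suppose that no edge within depth $L$ below a node is noisy. If there is a certificate for $z$ at depth $m$ below it, and this certificate uses only true marks, then the node is a start node with message $z$.*

**Proof** We show by induction on $k$ that each $(k,t)$-certificate for $x$ that is used lies $m$ levels below the root of a level-$k$ amplifier with tag $t$, whose input is satisfied by $x$.

Only instances of label $j$, at level $k$ and with tag $t$, announce $(k,t,j,b_j)$. Tracing transitions upward, the certificate is a test node of such an amplifier, and its labels have the displayed values. By induction, the node matched with call $t'$ is the root of a level-$(k-1)$ amplifier with tag $t'$. It is therefore an instance of call $t'$, and its literal is satisfied by the string of that call.

The scenario is not (D1), since every label has an instance whose value is a bit. It is not (D2), since the literal of each call is satisfied by its string. It is not (D3), since $v=f(u)$ when $k=0$. So it is genuine, and $x$ satisfies the input.

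It follows that the certificate for $z$ is a top test whose literal is satisfied by $x^*$. Its scenario is then genuine, and the displayed shares give the code of its input. □

### 7.2. Recursive Decoding

In marking 0, each start node is marked with its message, and no other node is marked. In marking $g+1$, a node is marked $z$ if, under marking $g$, the message $z$ is the only one with certificates at two different nodes $m$ levels below it. Otherwise the node is unmarked. By induction, the mark of a node in marking $g$ depends only on states at least $g$ levels below it.

Let $\delta_g$ be the largest probability, over all states of a node, that it receives a false mark in marking $g$. Let $\theta_g$ be the smallest probability, over all messages, that a start node receives its true mark.

**Lemma 7.** *For all $g$, we have $\delta_g\le2B^{-4}$ and $\theta_g\ge\frac34(1-\xi)$, where $\xi=2^{-3n}$.*

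**Proof** We have $\delta_0=0$ and $\theta_0=1$. Assume that both bounds hold for $g$.

By Lemma 6, a false mark requires a noisy edge within depth $L$, or else false marks within depth $L$ in two different subtrees rooted at depth $m$. These subtrees are independent given the states of their roots. Hence

$$\delta_{g+1}\le B\eta+2^{2m}\big(2^{L-m+1}\delta_g\big)^2\le B^{-4}+4B^{-6}\le2B^{-4}.$$

For the second bound, consider a start node with message $z$. Modify the process so that no edge leaving a non-idle node of its block is noisy. This changes any probability by at most $B\eta$. Given the block, the subtrees at the exits are independent, and each exit receives its true mark with probability at least $\theta_g$. By concavity, each announcement is displayed with probability at least $(1-\xi)\lambda_0$. We count only certificates that use these marks.

Put $\alpha_{-1}=1$ and $\alpha_k=(1-\xi)^{J+1}\alpha_{k-1}^2$. We claim that, whenever $x\in R_k$ satisfies the input of a level-$k$ amplifier, one of its test nodes is a certificate for $x$ with probability at least $\alpha_kp\,2^{1-n}$.

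Let $k\ge1$, and let $w$ be the unique intermediate string for $x$. Under the genuine scenario each call has a uniform literal, which its string satisfies with probability $1/2$. So by induction, one test node is a certificate for $x$ with probability at least

$$\kappa_k\,\rho\,\big((1-\xi)\lambda_0\big)^{J-2}\,2^{1-3n}\,\big(\alpha_{k-1}p\,2^{-n}\big)^2.$$

For $k=0$, the corresponding bound is $\kappa_0\rho((1-\xi)\lambda_0)^J2^{1-2n}$. By Equation 3, both are at least

$$y=(1-\xi)^J\alpha_{k-1}^2\,p\,2^{1-n}/\mu.$$

Since $\mu y\le p\le3\xi/4$, Equation 2 gives $\phi_m(y)\ge(1-\xi)\mu y$. This proves the claim. Moreover, $\alpha_n\ge(1-\xi)^{(J+1)2^{n+1}}\ge1/2$.

Consider now a top test. With probability $1/9$, its left child has an odd coin and its right child an even one. For each share node, the left child is a correctly marked exit and the right child is not reset with probability at least $\frac13\cdot\frac12\cdot\frac23=\frac19$. So the test is a certificate for $z$ with probability at least

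$$\kappa_\top\,p\,2^{-n-1}\,9^{-3n-1}\ \ge\ y',\qquad\text{where }y'=\frac6{\xi\mu}.$$

Given $N$ top tests, let $K$ count the certificates among them. Then $Pr(K\le1\mid N)\le2\,\mathrm E[2^{-K}\mid N]\le2(1-y'/2)^N$. Also, the expectation of $(1-y'/2)^N$ on the event $N>0$ is $\sigma-\phi_m(y'/2)$. Using Equation 2,

$$Pr(K\ge2)\ge2\phi_m(y'/2)-\sigma\ge\tfrac34\Big(1-\frac\xi2-\frac1\mu\Big).$$

Return to the original process. Except with probability $B(\eta+\delta_g)$, there is no noisy edge and no false mark within depth $L$. In that case, by Lemma 6, no other message has a certificate. Therefore

$$\theta_{g+1}\ge\tfrac34\Big(1-\frac\xi2-\frac1\mu\Big)-2B\eta-B\delta_g\ge\tfrac34(1-\xi).\qquad\square$$

To distinguish $a_1$ from $a_0$, ask whether some node at depth $n$ is marked $z_1$ in marking $g$. Given $a_1$, this fails with probability at most $2^{n+1}\eta+2^{-2^n}$. Given $a_0$, it holds with probability at most $2^{n+1}\eta+2^n\delta_g$. These errors sum to at most $2^{-n}$.

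The question depends only on states at depth at least $n+g$, so by the Markov property it can be simulated from $\mathbf H_{n+g}$. Hence $\Delta_{n+g}(a_0,a_1)\ge1-2^{-n}$ for every $g$. Since $\Delta_h$ is non-increasing, this proves the first case of Theorem 2.

## 8. Conclusion

We asked when a threshold-based decision is robust to the distant variables of a tree. Even for a single positive CPT repeated over a binary tree, this question is PSPACE-hard. At finite depth, given in unary, approximating the same-decision probability with a margin is PSPACE-complete. In particular, no randomized polynomial-time method, including population dynamics with a population of polynomial size, is accurate for all tables unless $\mathrm{BPP}=\mathrm{PSPACE}$.

We give no upper bound at unbounded depth, and we do not know whether reconstruction is decidable. Our hardness results do not cover a fixed number of states. The rates in Equation 3 are also tuned with exponential precision, so the complexity of approximating the critical branching number within a constant factor remains open.

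## Appendix A. On the Complexity of Gap-SDP

We first show that Gap-SDP is in PSPACE. Sample the tree depth first. At each leaf, return the indicator vector of its state. At an internal node whose children return vectors $\ell_1$ and $\ell_2$, return the coordinatewise product of $M\ell_1$ and $M\ell_2$. The vector at the root is the likelihood of the sampled leaves, from which we obtain $Q_h$. Only $O(h)$ vectors are stored at any time.

Every nonzero entry is at least $M_{\min}^{2^{h+1}}$, where $M_{\min}$ is the least positive entry of $M$. Floating-point exponents therefore need only polynomially many bits. We add and multiply nonnegative numbers, so with $t$-bit mantissas, the error in the logarithm of a nonzero entry at most doubles at each level, plus $O(q2^{-t})$. A polynomial $t$ thus gives $Q_h$ with error less than $\gamma$. Polynomially many random bits per node make the total sampling error less than $1/2-\varepsilon$.

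Accept if the computed value is at least $T$. This probabilistic machine always halts and uses polynomial space. It accepts with probability above $1/2$ in the first case of Gap-SDP, and below $1/2$ in the second. Probabilistic polynomial space equals PSPACE (Simon, 1981), which proves membership.

For hardness, take $M$, $a_0$, $a_1$ and $h=h_0$ from Theorem 2. Fix a rational $0<\pi\le\varepsilon/2$. Give $a_1$ prior probability $\pi$ and $a_0$ the rest. Let $d$ say that the root is $a_1$, and put $T=\pi/2$ and $\gamma=\pi/4$.

If the input is not in the language, then $\mathrm{Var}[Q_h]\le\mathrm E|Q_h-\pi|\le2^{-n}$. For large $n$, Chebyshev's inequality gives

$$\mathcal P(Q_h\ge T+\gamma)\ge1-16\cdot2^{-n}/\pi^2\ge1-\varepsilon.$$

If the input is in the language, some event $F$ about $\mathbf H_h$ has $Pr(F\mid a_1)\ge1-2^{-n}$ and $Pr(F\mid a_0)\le2^{-n}$. Applying Markov's inequality outside $F$,

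$$\mathcal P(Q_h\ge T-\gamma)\le Pr(F)+\frac4\pi Pr(d,\neg F)\le\pi+5\cdot2^{-n}\le\varepsilon.$$

Since PSPACE is closed under complement, Theorem 3 follows.

It remains to verify the claim about eigenvalues in Theorem 2. Follow one path under $M_0$, and fix its coins. After $n$ steps the state is outside the preamble. Within $L$ further steps, the path either becomes idle without a reset, or reaches a start node with some message $z$. Which of these happens depends only on the coins.

In the second case, within another $L$ steps the path either becomes idle or resets again. The new message has a distribution that does not depend on $z$, since any single share is uniform and the literal of a top test does not depend on $z$. So $M_0^{n+2L}$ has identical rows.

For every row vector $x$ whose entries sum to zero, we then have $xM^{n+2L}=(1-\eta)^{n+2L}xM_0^{n+2L}=0$. Hence all eigenvalues of $M$ other than 1 are zero.
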